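# A short proof of Dossal's condition for exact recovery by ℓ₁ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among the solutions of an underdetermined system $Ax=y$, one of least $\ell_1$ norm is often sparse, and one would like to know which vectors are recovered in this way. Dossal showed that, under a non-degeneracy condition on $A$, they form the closure of the set of vectors that pass an explicit test of Fuchs.

We give a short, self-contained proof. For generic $y$, varying one parameter shows that every minimizer passes the test, and a limit handles the remaining $y$. The proof uses no penalized problem, duality theorem, subdifferential or polytope theory. Dossal's two companion theorems follow in a paragraph each.

**Keywords:** $\ell_1$ minimization, identifiable vectors, Fuchs' criterion, generic observations.

## 1 Introduction

### 1.1 Sparse recovery

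Consider a real $n\times p$ matrix $A$, of any rank, with columns $a_1,\dots,a_p$. Given observations $y=Ax_0$, basis pursuit [2] estimates $x_0$ by solving

$$\min_x\|x\|_1\quad\text{subject to}\quad Ax=y. \qquad \mathrm P_1(y)$$

A solution exists for every $y\in\operatorname{Im}(A)$, since a norm attains its minimum on a non-empty closed subset of $\mathbb R^p$.

**Definition 1** *We call $x_0$ identifiable when the solution set of $\mathrm P_1(Ax_0)$ is $\{x_0\}$.*

**Notations.** The components of $x$ are written $x(i)$, and $(\delta_i)$ is the canonical basis of $\mathbb R^p$. For a set of indices $I$, we put $x_I=(x(i))_{i\in I}$ and $A_I=(a_i)_{i\in I}$. We call $I$ *independent* if the columns of $A_I$ are linearly independent, and a *basis* if they also span $\operatorname{Im}(A)$. For independent $I$, we put $A_I^+=(A_I^tA_I)^{-1}A_I^t$. If moreover $I\subset\operatorname{supp}(x)$, the vector $d_I(x)=A_I^{+t}\operatorname{sign}(x_I)$ satisfies

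$$\langle a_i,d_I(x)\rangle=\operatorname{sign}(x(i))\qquad\text{for all } i\in I. \tag{1}$$

By convention $d_\emptyset(x)=0$, and a maximum over no indices is $0$.

### 1.2 State of affairs

#### 1.2.1 An explicit test

Fuchs [8] showed that the vectors of the following set are identifiable.

**Definition 2** *A vector $x$ belongs to $\mathcal F$ when $I=\operatorname{supp}(x)$ is independent and*

$$F(x)=\max_{j\notin I}|\langle a_j,d_I(x)\rangle|<1.$$

*The closure of $\mathcal F$ is denoted by $\mathcal K$.*

Membership in $\mathcal F$ depends only on $\operatorname{sign}(x)$. It is easy to test, but it is not necessary for identifiability.

#### 1.2.2 Certificates and polytopes

The test becomes necessary and sufficient if $d_I(x)$ may be replaced by any vector satisfying (1). A vector that succeeds is called a dual certificate. Sufficiency is due to Fuchs [8]. Necessity is proved in [12, 10, 14], and Gilbert [9] gave a short proof of the equivalence.

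Donoho [3] described recovery through the faces of $\operatorname{conv}(\pm a_j)$. Plumbley [12] and Kruschel and Lorenz [11] worked with the polar polytope. Schneider and Tardivel [13] characterized the matrices for which every problem $\mathrm P_1(y)$ has a single solution.

### 1.3 Contributions

The following hypothesis and theorems are Dossal's [4]. Our contribution is a simpler proof of Theorem 1.

**Definition 3** *The matrix $A$ satisfies* (UC) *when*

$$|\langle a_j,A_I^{+t}S\rangle|\neq1 \tag{UC}$$

*for every independent $I$, every $j\notin I$ and every $S\in\{-1,1\}^{I}$.*

**Theorem 1** *For any matrix $A$, every vector of $\mathcal K$ is identifiable. Under* (UC)*, the identifiable vectors are exactly those of $\mathcal K$, and $\mathrm P_1(y)$ has a unique solution $\varphi(y)$ for every $y\in\operatorname{Im}(A)$.*

We also derive the two companion results. The constant in the first is identified in [4] for $n=2$ and $n=3$.

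**Theorem 2** *Under* (UC)*, the map $\varphi$ is Lipschitz on $\operatorname{Im}(A)$. For the Euclidean norms its best constant is $L=\max_J\|A_J^+\|_{2,2}$, where $J$ ranges over the bases that are supports of vectors of $\mathcal F$.*

**Theorem 3** *Under* (UC)*, for all $y\in\mathbb R^n$ and $\gamma>0$, the function*

$$x\mapsto\tfrac12\|y-Ax\|_2^2+\gamma\|x\|_1 \tag{2}$$

*has exactly one minimizer, and this minimizer lies in $\mathcal K$.*

### 1.4 Relation to prior work

Earlier work offers two routes to the necessity part of Theorem 1.

The first is that of [4], which goes through the penalized problem (2). It quotes the optimality conditions of (2), proves that the support of a minimizer is independent, and derives a formula for that minimizer. It then computes the residual for small $\gamma$ and lets $\gamma\to0$. Sufficiency is also proved there through (2).

The second can be assembled from the results of Section 1.2.2. One obtains a dual solution from linear programming duality and moves it to a vertex of the polar polytope. Complementary slackness and (UC) then give vectors of $\mathcal F$ near $x_0$; compare [12, Section III] and [11, Section 2]. This route is short once the duality theorem and the description of vertices are granted, but those results carry the difficulty.

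The proof below replaces all these steps by the one-variable inequality (4) and a limit. It introduces no second optimization problem and needs no existence theorem for certificates, because for generic $y$ the signs of a minimizer already determine the certificate. Beyond linear algebra, it uses compactness in $\mathbb R^p$ and the fact that a finite union of proper subspaces has empty interior.

The ingredients are classical, and only their combination into a proof of Theorem 1 is claimed here.

- Inequality (3) is the usual certificate argument; see [8, 14].
- Inequality (4) is the reduced-cost computation of the simplex method.
- Removing degeneracy by perturbing the right-hand side goes back to Charnes [1]. Forsgren [6] and Forsgren and Wright [7] used such a perturbation to derive optimality conditions for linear programs without Farkas' lemma.
- The closest statement to our Lemma 1 is in [11, Section 2.2]. There the certificate theorem is used to show that Fuchs' test is necessary when the support is a basis.
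- As in [4], uniqueness is obtained by finding one point of $\mathcal K$ with image $y$ and applying sufficiency to it.

The comparison above is with the 2007 text [4]. For the later note [5] we rely on the statement reported in [14], which our proof also covers (see the remark in Section 3.3).

## 2 Geometric insight

This section is only an illustration. The proper subspaces of $\operatorname{Im}(A)$ spanned by columns form finitely many walls. Under (UC), a minimizer can fail Fuchs' test only when $y$ lies on a wall.

For example, the columns $a_1=(1,0)$, $a_2=(0,1)$, $a_3=(2,2)$ satisfy (UC). The vector $\delta_1$ fails the test, since $F(\delta_1)=2$, and its image $(1,0)$ lies on the wall $\mathbb Ra_1$. Moving off the wall by $0<\varepsilon<1$ gives the following.

| $y$ | solution $x$ | $d_{\operatorname{supp}(x)}(x)$ | $F(x)$ |
|---|---|---|---|
| $(1,-\varepsilon)$ | $(1,-\varepsilon,0)$ | $(1,-1)$ | $0$ |
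| $(1,\varepsilon)$ | $(1-\varepsilon,0,\varepsilon/2)$ | $(1,-1/2)$ | $1/2$ |

On either side the solution lies in $\mathcal F$ and tends to $\delta_1$, so $\delta_1\in\mathcal K$.

Some hypothesis on $A$ is needed. If $a_2$ is replaced by a second copy of $a_3$, then $\delta_1$ remains identifiable, while $\mathcal F=\mathcal K=\{0\}$.

## 3 The condition of identifiability

Theorem 1 is the conjunction of two propositions.

**Proposition 1** *For any matrix $A$, every $x_0\in\mathcal K$ is identifiable.*

**Proposition 2** *Under* (UC)*, for every $y\in\operatorname{Im}(A)$, the problem $\mathrm P_1(y)$ has exactly one solution, and this solution lies in $\mathcal K$.*

### 3.1 Strategy of proof

Call $y\in\operatorname{Im}(A)$ *generic* if it lies in no proper subspace of $\operatorname{Im}(A)$ spanned by a (possibly empty) set of columns. Every representation of a generic $y$ has a basis in its support. A small change in any other coordinate can be compensated on this basis without changing a sign there, so its effect on the norm is explicit. This gives Fuchs' test for generic $y$, and density gives the rest.

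### 3.2 If $x_0\in\mathcal K$, it is identifiable

Choose $x\in\mathcal F$ so close to $x_0$ that the two vectors have the same signs on $\operatorname{supp}(x_0)$. Put $I=\operatorname{supp}(x)\supset\operatorname{supp}(x_0)$ and $d=d_I(x)$. Then $|\langle a_j,d\rangle|$ equals $1$ for $j\in I$ and is less than $1$ for $j\notin I$. For every $z$ with $Az=Ax_0$, relation (1) gives

$$\|x_0\|_1=\langle Ax_0,d\rangle=\langle Az,d\rangle=\sum_j z(j)\langle a_j,d\rangle\leqslant\|z\|_1. \tag{3}$$

Equality forces $z$ to vanish outside $I$, and then $z=x_0$ because $I$ is independent. This proves Proposition 1. ∎

### 3.3 If $x_0$ is identifiable, it belongs to $\mathcal K$

**Lemma 1** *Under* (UC)*, if $y$ is generic, every solution $x$ of $\mathrm P_1(y)$ lies in $\mathcal F$, and its support is a basis.*

*Proof.* The span of the columns indexed by $\operatorname{supp}(x)$ contains $y$, so it is $\operatorname{Im}(A)$. Hence $\operatorname{supp}(x)$ contains a basis $J$. Fix $j\notin J$ and write $a_j=\sum_{i\in J}u_ia_i$. By (1),

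$$c:=\langle a_j,d_J(x)\rangle=\sum_{i\in J}u_i\operatorname{sign}(x(i)).$$

The vector $x_t=x+t\big(\delta_j-\sum_{i\in J}u_i\delta_i\big)$ satisfies $Ax_t=y$. For small $|t|$ it has the same signs as $x$ on $J$, so

$$0\leqslant\|x_t\|_1-\|x\|_1=|x(j)+t|-|x(j)|-ct. \tag{4}$$

Thus $ct\leqslant|t|$ for small $t$ of either sign. This means $|c|\leqslant1$, and (UC) gives $|c|<1$. If $x(j)$ were non-zero, a small $t$ of the opposite sign would make the right side of (4) equal to $-|t|-ct<0$. So $x(j)=0$.

Since $j\notin J$ was arbitrary, $\operatorname{supp}(x)=J$ and $F(x)<1$. ∎

*Proof of Proposition 2.* Write $y=Az$. The vectors whose image is not generic form a finite union of proper subspaces of $\mathbb R^p$, so there are $z_k\to z$ with every $Az_k$ generic. Let $x_k$ solve $\mathrm P_1(Az_k)$. Then $x_k\in\mathcal F$ by Lemma 1, and $\|x_k\|_1\leqslant\|z_k\|_1$. A subsequence of $(x_k)$ therefore converges to some $x\in\mathcal K$ with $Ax=y$. By Proposition 1, $x$ is the only solution of $\mathrm P_1(y)$. ∎

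Taking $y=Ax_0$ shows that an identifiable $x_0$ lies in $\mathcal K$. The proof of Theorem 1 is complete.

**Remark.** Condition (UC) was used once, and only for a basis. The proof therefore also works under the general position hypothesis of [5]: for any signs $s_i$, an affine subspace of dimension $k<n$ contains $s_ia_i$ for at most $k+1$ indices $i$. Indeed, $|c|=1$ would put $|J|+1$ signed columns in the affine subspace $\{v\in\operatorname{Im}(A):\langle v,d_J(x)\rangle=1\}$, whose dimension is $|J|-1$.

### 3.4 Proof of Theorem 2

We use the standard gluing of linear pieces. For each $s\in\mathcal F\cap\{-1,0,1\}^p$ whose support $J$ is a basis, consider the closed convex cone

$$C_s=\{y\in\operatorname{Im}(A):\ s(i)\,(A_J^+y)(i)\geqslant0\ \text{ for all } i\in J\}.$$

Let $y\in C_s$, and let $x$ be $A_J^+y$ extended by zeros, so that $Ax=y$. For every $\varepsilon>0$ the vector $x+\varepsilon s$ has sign $s$, and so lies in $\mathcal F$. Hence $x\in\mathcal K$ and $\varphi(y)=x$. In particular, $\varphi$ is $L$-Lipschitz on $C_s$.

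By Lemma 1, these finitely many closed cones contain every generic $y$, so they cover $\operatorname{Im}(A)$. Any segment $[y_0,y_1]\subset\operatorname{Im}(A)$ thus splits into finitely many consecutive segments, each contained in one cone. Summing over them gives

$$\|\varphi(y_1)-\varphi(y_0)\|_2\leqslant L\|y_1-y_0\|_2.$$

Finally, each $C_s$ has non-empty interior in $\operatorname{Im}(A)$, and $A_J^+$ vanishes on $\operatorname{Im}(A)^\perp$. Every Lipschitz constant of $\varphi$ is therefore at least $\|A_J^+\|_{2,2}$, so $L$ is optimal. ∎

### 3.5 Proof of Theorem 3

This deduction is Dossal's. The function (2) is continuous and coercive, so it has a minimizer. All minimizers have the same image $v$ under $A$, since otherwise strict convexity of $\|y-\cdot\|_2^2$ would give a smaller value at the midpoint of two of them. Each minimizer therefore solves $\mathrm P_1(v)$, and by Proposition 2 it equals $\varphi(v)\in\mathcal K$. ∎

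## References

[1] A. Charnes. Optimality and degeneracy in linear programming. *Econometrica*, 20:160–170, 1952.

[2] S.S. Chen, D.L. Donoho and M.A. Saunders. Atomic decomposition by basis pursuit. *SIAM J. Sci. Comput.*, 20:33–61, 1998.

[3] D.L. Donoho. Neighborly polytopes and sparse solutions of underdetermined linear equations. Technical report, Stanford University, 2004.

[4] C. Dossal. A necessary and sufficient condition for exact recovery by ℓ₁ minimization. Preprint hal-00164738, 2007.

[5] C. Dossal. A necessary and sufficient condition for exact sparse recovery by ℓ₁ minimization. *C. R. Math. Acad. Sci. Paris*, 350:117–120, 2012.

[6] A. Forsgren. An elementary proof of optimality conditions for linear programming. Report TRITA-MAT-2008-OS6, Royal Institute of Technology, 2008.

[7] A. Forsgren and M.H. Wright. An elementary proof of linear programming optimality conditions without using Farkas' lemma. arXiv:1407.1240, 2014.

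[8] J.J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Trans. Inform. Theory*, 50:1341–1344, 2004.

[9] J.C. Gilbert. On the solution uniqueness characterization in the L1 norm and polyhedral gauge recovery. *J. Optim. Theory Appl.*, 172:70–101, 2017.

[10] M. Grasmair, M. Haltmeier and O. Scherzer. Necessary and sufficient conditions for linear convergence of ℓ¹-regularization. *Comm. Pure Appl. Math.*, 64:161–182, 2011.

[11] C. Kruschel and D.A. Lorenz. Computing and analyzing recoverable supports for sparse reconstruction. arXiv:1309.2460, 2013.

[12] M.D. Plumbley. Polar polytopes and recovery of sparse representations. arXiv:cs/0510032, 2005.

[13] U. Schneider and P. Tardivel. The geometry of uniqueness, sparsity and clustering in penalized estimation. arXiv:2004.09106, 2020.

[14] H. Zhang, W. Yin and L. Cheng. Necessary and sufficient conditions of solution uniqueness in ℓ₁ minimization. arXiv:1209.0652, 2012.
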